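\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\rd}{{\rm d}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Minimax Bayesian Learning with a Single Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decision theory obtains minimax procedures from priors that change with the sample size, whereas a Bayesian learner fixes one prior and updates it. We show that fixing the prior costs only universal constants. Every family of i.i.d.\ sources that is compact in total variation carries a prior whose posterior predictive distribution has Kullback--Leibler risk at most $C(R_{\lfloor n/48\rfloor}+1/(n+1))$, under every source and at every sample size $n$. Here $R_n$ is the minimax risk over all estimators. The bound involves no averaging over time and needs no condition on entropy or likelihood ratios. The same prior can be chosen so that its posterior satisfies an analogous minimax bound, with no additive term, for each of countably many parameters under squared metric losses. In particular, for every class of VC dimension $d$ and every input distribution, one prior gives the Gibbs and Bayes classifiers expected error $O(d/n)$ for all targets and all $n$. The main step shows that every finitely supported prior serves at least one of its atoms well at all sample sizes. A fixed-point argument then yields a prior that serves every source.
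\end{abstract}

\tableofcontents

\section{Introduction}

A Bayesian learner places a prior on a model $\cM$, observes i.i.d.\ data $Z^n=(Z_1,\ldots,Z_n)$ from an unknown $P\in\cM$, and acts on the posterior. On average over the prior, this is optimal at every $n$. Under a fixed $P$, its quality depends on the prior. The classical remedy is a least favorable prior \cite{Wald}, but that prior is tied to one sample size and one loss function. A learner who replaces it whenever a new observation arrives is no longer updating by Bayes' rule. This paper asks whether, in a general model, \emph{one} prior can attain the minimax risk up to constants at \emph{all} sample sizes. We prove that it can, for the log loss and for squared metric losses.

\subsection{Overview of the results}

Section~\ref{sec:model} states the main result, Theorem~\ref{th:main}. For the log loss it provides a prior whose posterior predictive density $\hat p_n$ satisfies
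\[
\sup_{P\in\cM}\E_P\KL(p\|\hat p_n)\le C\Big(R^{\log}_{\lfloor n/48\rfloor}+\frac1{n+1}\Big)\qquad\text{for all }n\ge0,
\]
where $R_n^{\log}$ is the minimax risk. The only assumption is that $\cM$ is compact in total variation. After taking the closure, this holds whenever the minimax risks are finite and tend to zero.

The proof has three parts. Section~\ref{sec:select} gives a selection lemma. Suppose one statistic is attached to each dyadic range of sample sizes, and each is small on posterior average given the earlier data. Then some atom of the prior makes all of them small in expectation, with a constant that does not grow with the number of ranges. Section~\ref{sec:max} constructs such statistics, which control the largest loss of the Bayes rule within each range. Section~\ref{sec:fixed} passes from one good atom for every prior to one prior that is good for every source. The resulting Theorem~\ref{th:bar} also gives source-dependent rates whenever these can be certified from the data. Section~\ref{sec:ex} treats density estimation, regression and classification, and Section~\ref{sec:disc} describes what remains open.

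\subsection{Relation to earlier work}

\subsubsection{Cumulative and individual risk}
The \emph{cumulative} log-loss risk of a Bayes predictor is controlled by the prior mass near the truth \cite{Barron87,Barron98,HO}. The standard way to deduce a bound at a given $n$ is to average the first $n+1$ predictive densities \cite{Barron87,YB}, but the average is no longer the posterior predictive density. Barron \cite{Barron87} asked whether consistency holds without averaging. Gr\"unwald and Kot\l owski \cite{GK} posed the open problem of obtaining individual-risk bounds that correspond to the cumulative ones. Ryabko \cite{Ryabko} asked whether \emph{some} prior is optimal for an arbitrary model. He showed, for processes on a finite alphabet, that some prior matches the cumulative risk of any predictor up to $O(\log n)$. Such a bound does not force the risk at step $n$ to be small. We settle the minimax form of the existence question for the individual risk in i.i.d.\ models. We make no claim about a prior that is prescribed in advance.

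\subsubsection{Priors that attain minimax rates}
For a fixed $n$, minimax Bayes predictive densities are studied in \cite{Komaki}. Minimax arguments for classification with a known input distribution appear in \cite{DS,ADDST}. Priors that do not depend on $n$ have been built using additional structure. Zhao \cite{Zhao} treats Sobolev classes in Gaussian noise, and Ghosal, Ghosh and van der Vaart \cite{GGV} obtain Hellinger contraction rates from bracketing entropy. Contraction in other metrics has required separate analyses \cite{Castillo,HRS}, and Hellinger contraction does not by itself bound the KL risk. Our bounds compare directly with the minimax risk, whatever determines it.

\subsubsection{Risk averaged over the prior}
Haussler, Kearns and Schapire \cite{HKS} proved that the Gibbs and Bayes classifiers have error $O(d/n)$ when the target is drawn from the prior. Corollary~\ref{co:vc} gives a prior for which this rate holds at every target. Xu and Raginsky \cite{XR} study the prior-averaged excess risk for general losses. We use two techniques found in their analysis. One is that a posterior sample is, on average, at most twice as far from the truth as any estimator, a fact they take from \cite{LCV,Bhatt}. The other bounds a convex distance to the predictive density by its posterior average.

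\subsection{Notation}
Logarithms are natural, and $\log_+x=\max\{\log x,0\}$. The letter $C$ denotes a universal constant that may change between occurrences. We write $\E_P$ for expectation under i.i.d.\ sampling from $P$. The symbols $\E$ and $\PP$ refer to the joint law in which $W$ is drawn from the prior and the data are i.i.d.\ from $W$. The Hellinger distance is given by $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$, so that $h^2(p,q)\le\KL(p\|q)$.

\section{Model and definitions}\label{sec:model}

\subsection{Bayesian learning with a fixed prior}
Let $\cM$ be a set of distributions on a standard Borel space, compact in total variation. It is dominated by a probability measure $\mu$. We fix jointly measurable densities, writing $p$ for the density of $P$ and $p_W$ for that of $W$. A prior is a Borel probability measure $\Pi$ on $\cM$. Its marginal and posterior predictive densities are
\[
f_n(z^n)=\int\prod_{j=1}^np(z_j)\,\Pi(\rd P),\qquad
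\hat p_n(z)=\frac{f_{n+1}(Z^n,z)}{f_n(Z^n)}=\E[p_W(z)|Z^n].
\]
A \emph{parameter} is a continuous map $\theta$ from $\cM$ to a separable metric space with metric $\rho$.

\begin{definition}
The losses of the Bayesian learner at $P$ are
\[
L_n^{\log}(P)=\KL(p\|\hat p_n),\qquad
L_n^\theta(P)=\int\rho^2(\theta(P),\theta(P'))\,\Pi(\rd P'|Z^n).
\]
Both are set to $+\infty$ when $f_n(Z^n)=0$. The corresponding minimax risks are
\[
R_n^{\log}=\inf_q\sup_{P\in\cM}\E_P\KL(p\|q),\qquad
R_n^\theta=\inf_{\hat\theta}\sup_{P\in\cM}\E_P\rho^2(\theta(P),\hat\theta),
\]
where the infima are over all estimators based on $Z^n$.
\end{definition}

Thus $L_n^\theta$ is the squared error of a posterior sample. In a Hilbert space it also bounds the squared error of the posterior mean. The minimax risks are nonincreasing in $n$ and do not depend on the choice of $\mu$.

\subsection{The main result}

\begin{theorem}\label{th:main}
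Let $\cM$ be compact in total variation, and let $\theta_1,\theta_2,\ldots$ be finitely or countably many parameters, each with its own metric. There is a prior on $\cM$ such that, for all $P\in\cM$, all $n\ge0$ and all $i$,
\begin{align}
\E_PL_n^{\log}(P)&\le C\Big(R^{\log}_{\lfloor n/48\rfloor}+\frac1{n+1}\Big),\label{eq:mainlog}\\
\E_PL_n^{\theta_i}(P)&\le C\,i\,R^{\theta_i}_{\lfloor n/48\rfloor}.\label{eq:mainmet}
\end{align}
The constant $C$ is universal.
\end{theorem}

The proof is completed in Section~\ref{sec:fixed}. For rates of order $n^{-a}(\log n)^b$, replacing $n$ by $\lfloor n/48\rfloor$ changes only the constant. If $\cM$ contains a nonconstant continuous path, a two-point comparison gives $R_n^{\log}=\Omega(1/n)$, so the additive term does not affect the rate either.

\paragraph{Example: mixing priors does not preserve individual risk.}
It is tempting to mix priors that are optimal at different sample sizes. However, a mixture need not inherit the individual risk of a component. Let $P$ be uniform on pairs $(s,y)\in\mathbb F_2^d\times\mathbb F_2$, and let $P_w$ be uniform on the pairs with $y=\langle w,s\rangle$. The point mass at $P$ has zero risk under $P$. Mix it equally with the uniform prior on the $P_w$. At $n=d$, the observed inputs form a basis with probability more than $1/4$. In that event the posterior is split equally between $P$ and one $P_w$, so $L_d^{\log}(P)=\frac12\log\frac43$. The risk at $n=d$ therefore stays bounded away from zero as $d$ grows.

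\section{From posterior averages to a single source}\label{sec:select}

Let $\cF_0$ be the trivial $\sigma$-field, and let $\cF_k=\sigma(Z^{2^k})$ for $k\ge1$. The following lemma is the core of the argument. A union bound would give its conclusion only with a constant that grows with $k$.

\begin{lemma}\label{lm:select}
Let $\Pi$ have finite support. For each $k\ge0$, let $u_k\ge0$ be a function of $Z^{2^{k+6}}$ with $\E[u_k^4|\cF_k]\le1$ almost surely. Then some $P$ in the support of $\Pi$ satisfies
\[
\E_Pu_k\le2000\qquad\text{for all }k\ge0.
\]
\end{lemma}

We discard, one scale at a time, the sources that violate the bound. The value of $\E_Wu_j$ can be estimated from a longer sample, so later data largely reveal whether $W$ survived scale $j$. Conditioning on survival then has little effect at later scales. The induction follows the pattern of the Lov\'asz local lemma \cite{EL}.

\begin{proof}
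Put $U_k(P)=\E_Pu_k$, which is finite on the support $S_0$ of $\Pi$. For each $l$, let $W_l$ be such that $W$ and $W_l$ are conditionally i.i.d.\ given $\cF_l$. We construct thresholds $\tau_j\in[1000,2000]$ and sets
\[
S_{j+1}=\{P\in S_j:U_j(P)\le\tau_j\},\qquad a_j=\Pi(S_j),
\]
with the properties
\begin{align}
a_{j+1}&\ge2^{-1/16}a_j,\label{eq:mass}\\
e_{j,l}:=\PP[W\in S_{j+1},\,W_l\in S_j\setminus S_{j+1}]&\le2^{-(l-j)/4}a_j\quad\text{for all }l>j.\label{eq:bdry}
\end{align}
The sets are then finite, nested and nonempty, and any point in their intersection proves the lemma. Suppose that \eqref{eq:mass} and \eqref{eq:bdry} hold for all $j<k$.

\emph{Step 1: the posterior probability of survival.}
Let $\alpha=\PP[W\in S_k|\cF_k]$. For an integer $b\ge0$, put $S=S_{\max\{k-b,0\}}$ and $\beta=\PP[W\in S|\cF_k]$. Then $\alpha\le\beta$, and $\E\beta\le2^{b/16}a_k$ by \eqref{eq:mass}. Moreover,
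\begin{align}
\E[\beta(1-\beta)]&=\PP[W\in S,\,W_k\notin S]\nonumber\\
&\le\sum_{0\le j<k-b}e_{j,k}\label{eq:s1}\\
&\le a_k\sum_{r>b}2^{-3r/16}\le8\cdot2^{-3b/16}a_k,\label{eq:s2}
\end{align}
where \eqref{eq:s1} splits according to the scale at which $W_k$ was discarded, and \eqref{eq:s2} uses \eqref{eq:bdry} together with $a_j\le2^{(k-j)/16}a_k$. Separating the cases $\beta<1/2$ and $\beta\ge1/2$ gives
\[
\E\big[\alpha\,\I\{\alpha\le2^{-b/4}\}\big]\le2\E[\beta(1-\beta)]+2^{-b/4}\cdot2\E\beta\le18\cdot2^{-3b/16}a_k.
\]
On the event $2^{-(b+1)/4}<\alpha\le2^{-b/4}$ we have $\sqrt\alpha\le2^{(b+1)/8}\alpha$. Summing over $b$ yields
\[
\E\sqrt\alpha\le18\cdot2^{1/8}\sum_{b\ge0}2^{-b/16}a_k\le500a_k.
\]
The conditional Cauchy--Schwarz inequality and the hypothesis on $u_k$ now give
\begin{equation}\label{eq:second}
\E\big[u_k^2\,\I\{W\in S_k\}\big]\le\E\sqrt\alpha\le500a_k.
\end{equation}

\emph{Step 2: most survivors survive again.}
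Since $U_k(P)^2\le\E_Pu_k^2$, Markov's inequality and \eqref{eq:second} show that the sources in $S_k$ with $U_k>1000$ have mass at most $a_k/2000$. Hence \eqref{eq:mass} holds for $j=k$ with any $\tau_k\in[1000,2000]$.

\emph{Step 3: the choice of threshold.}
Fix $l>k$. If $l\ge k+6$, let $\hat U$ be the average of $u_k$ over the $2^{l-k-6}$ consecutive blocks of length $2^{k+6}$ in $Z^{2^l}$. Otherwise let $\hat U=0$. In both cases $\hat U$ is $\cF_l$-measurable, and
\[
\E_P(\hat U-U_k(P))^2\le2^{6-(l-k)}\,\E_Pu_k^2\qquad\text{for }P\in S_0.
\]
By \eqref{eq:second} and Cauchy--Schwarz,
\begin{equation}\label{eq:est}
\E\big[|\hat U-U_k(W)|\,\I\{W\in S_k\}\big]\le180\cdot2^{-(l-k)/2}a_k.
\end{equation}
Let $\bar e_{k,l}$ be the average of $e_{k,l}$ over a uniform $\tau_k\in[1000,2000]$. Then
\begin{align}
\bar e_{k,l}&\le\tfrac1{1000}\E\big[(U_k(W_l)-U_k(W))_+\,\I\{W,W_l\in S_k\}\big]\label{eq:t1}\\
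&=\tfrac1{2000}\E\big[|U_k(W_l)-U_k(W)|\,\I\{W,W_l\in S_k\}\big]\label{eq:t2}\\
&\le\tfrac1{1000}\E\big[|\hat U-U_k(W)|\,\I\{W\in S_k\}\big],\label{eq:t3}
\end{align}
where \eqref{eq:t1} holds because $\tau_k$ must fall between the two values; \eqref{eq:t2} uses the exchangeability of $W$ and $W_l$; and \eqref{eq:t3} uses the triangle inequality and the fact that $(W_l,\hat U)$ and $(W,\hat U)$ have the same law. This is the posterior-sampling comparison of \cite{LCV,Bhatt,XR}, restricted to $S_k$. Combining it with \eqref{eq:est},
\[
\sum_{l>k}2^{(l-k)/4}\,\bar e_{k,l}\le0.18\,a_k\sum_{r\ge1}2^{-r/4}<a_k.
\]
Some $\tau_k$ therefore satisfies $\sum_{l>k}2^{(l-k)/4}e_{k,l}\le a_k$. This gives \eqref{eq:bdry} for $j=k$ and completes the induction.
\end{proof}

\section{Upper bounds via maximal inequalities}\label{sec:max}

Lemma~\ref{lm:select} applies to functions of the data alone, while the losses also depend on $P$. We remove this dependence by comparing the Bayes rule with a reference estimator.

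\subsection{Reference estimators}

\begin{definition}
An \emph{estimator with an error bar} for $\theta$, at sample size $m$, is a pair $(\hat\theta,\Delta)$ of functions of $Z^m$, with $0<\Delta<\infty$, such that
\[
\E_P\big[\rho^2(\theta(P),\hat\theta)/\Delta\big]\le1\qquad\text{for all }P\in\cM.
\]
For a density estimator, the term refers to $\theta(P)=p$ and $\rho=h$.
\end{definition}

Any positive constant that bounds the worst-case risk of $\hat\theta$ is an error bar. Higher moments can be obtained by the median device of Nemirovski and Yudin \cite{NY}.

\begin{lemma}\label{lm:boost}
Evaluate an estimator with an error bar on $23$ disjoint blocks of size $m$. From the results one can select an estimate $\bar\theta$ and an error bar value $\bar\Delta$ such that, for all $P\in\cM$,
\[
\E_P\big[(\rho^2(\theta(P),\bar\theta)/\bar\Delta)^9\big]\le C,\qquad
(\E_P\bar\Delta^2)^{1/2}\le C\,\E_P\Delta.
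\]
\end{lemma}
\begin{proof}
Denote the results by $(\hat\theta_j,\Delta_j)$. Let $\bar\Delta$ be the third largest $\Delta_j$. Let $\bar\theta$ be the estimate that is the center of the smallest closed ball containing $12$ of the estimates, with ties broken by index.

For the analysis, let $\Lambda$ be the tenth largest of the ratios $\rho^2(\theta(P),\hat\theta_j)/\Delta_j$. By Markov's inequality and independence, the events $\{\Lambda>t\}$ and $\{\bar\Delta>t\,\E_P\Delta\}$ have probabilities at most $\binom{23}{10}t^{-10}$ and $\binom{23}{3}t^{-3}$. This proves the second claim and gives $\E_P\Lambda^9\le C$.

At least $23-9-2=12$ estimates lie within $s=(\Lambda\bar\Delta)^{1/2}$ of $\theta(P)$. The selected ball therefore has radius at most $2s$. It contains one of these estimates, since two $12$-element subsets of a $23$-element set intersect. Hence $\rho^2(\theta(P),\bar\theta)\le9\Lambda\bar\Delta$.
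\end{proof}

For the rest of this section, fix a finitely supported prior and an integer $k\ge0$. Put
\[
m=2^k,\qquad I_m=\{24m,\ldots,48m\},\qquad\|V\|_r=\E[|V|^r|\cF_k]^{1/r}.
\]
We compute $(\bar\theta,\bar\Delta)$ from $Z_{m+1},\ldots,Z_{24m}$. These observations are i.i.d.\ from $W$ given $W$ and $\cF_k$. Lemma~\ref{lm:boost} thus gives, almost surely,
\begin{equation}\label{eq:xi}
\|\xi\|_9\le C,\qquad\text{where }\xi=\rho^2(\theta(W),\bar\theta)/\bar\Delta.
\end{equation}
All martingale inequalities below are applied conditionally on $\cF_k$.

\subsection{Squared metric loss}

\begin{lemma}\label{lm:metric}
Let $(\hat\theta,\Delta)$ be an estimator with an error bar at sample size $m$. There is a function $v\ge0$ of $Z^{48m}$ with $\|v\|_8\le C$ such that every $P$ in the support of the prior satisfies
\[
\E_P\max_{n\in I_m}L_n^\theta(P)\le C\,(\E_P\Delta)\Big(1+\sqrt{\E_Pv^2}\Big).
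\]
\end{lemma}
\begin{proof}
Take $v=\max_{n\in I_m}\E[\xi|Z^n]$. Doob's inequality and \eqref{eq:xi} give $\|v\|_8\le\|v\|_9\le C$. For $n\in I_m$, the pair $(\bar\theta,\bar\Delta)$ is a function of $Z^n$. The triangle inequality then gives
\[
L_n^\theta(P)\le2\rho^2(\theta(P),\bar\theta)+2\bar\Delta v.
\]
The claim follows from Cauchy--Schwarz and Lemma~\ref{lm:boost}.
\end{proof}

\subsection{Logarithmic loss}

The KL divergence has no triangle inequality. We use the following substitute, proved in Appendix~\ref{app:kl}. The last integrand is taken to be zero where $p=0$ or $q=0$.

\begin{lemma}\label{lm:kl}
For any densities $p$, $q$ and $g$,
\[
\KL(p\|g)\le7\KL(p\|q)+9h^2(q,g)+\int p\log_+\frac{q}{4g}\,\rd\mu.
\]
\end{lemma}

The last term depends on $p$ linearly, so it can be estimated from fresh observations.

\begin{lemma}\label{lm:log}
Let $(q,\Delta)$ be a density estimator with an error bar at sample size $m$. There is a function $v\ge0$ of $Z^{49m}$ with $\|v\|_8\le C$ such that every $P$ in the support of the prior satisfies
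\[
\E_P\max_{n\in I_m}L_n^{\log}(P)\le C\,\E_P\KL(p\|q)+C\Big(\E_P\Delta+\frac1m\Big)\sqrt{\E_Pv^2}.
\]
\end{lemma}
\begin{proof}
Replace $\Delta$ by $\Delta+1/m$, so that $m\bar\Delta\ge1$. Let $\bar q$ be the selected density and $\bar Q$ its distribution. In this case $\xi=h^2(p_W,\bar q)/\bar\Delta$. Define
\[
H=\max_{n\in I_m}h^2(\bar q,\hat p_n),\qquad
\gamma(z)=\max_{n\in I_m}\log_+\frac{\bar q(z)}{4\hat p_n(z)},\qquad
G=\frac1m\sum_{j=48m+1}^{49m}\gamma(Z_j),
\]
with $\gamma=0$ where $\bar q=0$, and put $v=(H+G)/\bar\Delta$.

Since $\bar q$ is one of $23$ copies of $q$, we have $\E_P\KL(p\|\bar q)\le23\,\E_P\KL(p\|q)$. Also, $\E_P[G|Z^{48m}]=\int p\gamma\,\rd\mu$. Lemma~\ref{lm:kl} therefore gives
\[
\E_P\max_{n\in I_m}L_n^{\log}(P)\le161\,\E_P\KL(p\|q)+9\,\E_P[\bar\Delta v].
\]
Cauchy--Schwarz and Lemma~\ref{lm:boost} turn this into the stated risk bound.

It remains to bound $\|v\|_8$. By convexity of $s\mapsto(\sqrt{\bar q(z)}-\sqrt s)^2$, for $n\in I_m$ we have, pointwise in $z$,
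\begin{equation}\label{eq:cvx}
(\sqrt{\bar q}-\sqrt{\hat p_n})^2\le\E\big[(\sqrt{\bar q}-\sqrt{p_W})^2\big|Z^n\big].
\end{equation}
Thus $H/\bar\Delta\le\max_{n\in I_m}\E[\xi|Z^n]$, and Doob's inequality gives $\|H/\bar\Delta\|_8\le C$.

To treat $G$, let $B_t=\{z:\gamma(z)>t\}$ for $t\ge0$. Partition $B_t$ into sets $B_{t,n}$ according to the first $n\in I_m$ at which $\hat p_n(z)<e^{-t}\bar q(z)/4$. The set $B_{t,n}$ is determined by $Z^n$. Put
\[
\zeta_n=\frac1{\bar\Delta}\int_{B_{0,n}}(\sqrt{\bar q}-\sqrt{p_W})^2\,\rd\mu,
\qquad\text{so that }\sum_{n\in I_m}\zeta_n\le\xi.
\]
Then
\begin{align}
\|\bar Q(B_0)/\bar\Delta\|_9&\le4\Big\|\sum_{n\in I_m}\E[\zeta_n|Z^n]\Big\|_9\label{eq:b1}\\
&\le36\|\xi\|_9\le C,\label{eq:b2}
\end{align}
where \eqref{eq:b1} uses \eqref{eq:cvx} and the inequality $\bar q\le4(\sqrt{\bar q}-\sqrt{\hat p_n})^2$ on $B_{0,n}$, and \eqref{eq:b2} uses Lemma~\ref{lm:mom}(a) and \eqref{eq:xi}. Since $p_W\le2\bar q+2(\sqrt{\bar q}-\sqrt{p_W})^2$, we also obtain $\|W(B_0)/\bar\Delta\|_9\le C$.

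Let $N_t$ be the number of the points $Z_{48m+1},\ldots,Z_{49m}$ that lie in $B_t$, and put $Y_t=N_t/(m\bar\Delta)$. Given $(W,Z^{48m})$, the count $N_t$ is binomial with parameters $m$ and $W(B_t)$. Lemma~\ref{lm:mom}(b) and $m\bar\Delta\ge1$ give
\[
\|Y_t\|_9\le\|Y_0\|_9\le\|W(B_0)/\bar\Delta\|_9+9\le C.
\]
For the first moment, we condition the contribution of $B_{t,n}$ on $Z^n$:
\[
\|Y_t\|_1=\sum_{n\in I_m}\E\Big[\frac1{\bar\Delta}\int_{B_{t,n}}\hat p_n\,\rd\mu\,\Big|\,\cF_k\Big]
\le\frac{e^{-t}}4\|\bar Q(B_0)/\bar\Delta\|_1\le Ce^{-t}.
\]
H\"older's inequality yields $\|Y_t\|_8\le\|Y_t\|_1^{1/64}\|Y_t\|_9^{63/64}\le Ce^{-t/64}$. Finally, $G/\bar\Delta=\int_0^\infty Y_t\,\rd t$, so Minkowski's inequality gives $\|G/\bar\Delta\|_8\le C$.
\end{proof}

\section{Existence of the prior via a fixed-point argument}\label{sec:fixed}

\subsection{Limits of priors}
The priors on $\cM$ form a compact metrizable space under weak convergence. A limit of good priors might give zero marginal density to data that occur under $P$. The first constraint in the next lemma excludes this.

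\begin{lemma}\label{lm:closed}
Fix $P\in\cM$, and for $m\in\{1,2,4,\ldots\}$ fix numbers $b_m<\infty$ and $c_m,c_{i,m}\in[0,\infty]$. The set of priors that satisfy
\[
\E_P\log_+\frac1{f_{2m}(Z^{2m})}\le b_m,\quad
\E_P\max_{n\in I_m}L_n^{\log}(P)\le c_m,\quad
\E_P\max_{n\in I_m}L_n^{\theta_i}(P)\le c_{i,m}
\]
for all $m$ and $i$ is weakly closed.
\end{lemma}
\begin{proof}
Let $\Pi_j\to\Pi$, with each $\Pi_j$ in the set. For a continuous real function $\psi$ on $\cM$, the map $P'\mapsto\psi(P')(p')^{\otimes n}$ is continuous into $L^1(\mu^{\otimes n})$. By compactness and a partition of unity, it is a uniform limit of finite sums of fixed vectors with continuous scalar coefficients. Its integrals under $\Pi_j$ therefore converge in $L^1$ to its integral under $\Pi$. Pass to a subsequence along which this convergence holds almost everywhere, for all $n$, for $\psi=1$, and for each $\psi=\rho_i^2(\theta_i(P),\theta_i(\cdot))$.

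Fatou's lemma gives the first constraint for $\Pi$. Hence $P^{\otimes 2m}$ is absolutely continuous with respect to the marginal law under $\Pi$. By marginalization, $f_n(Z^n)>0$ almost surely under $P$ for every $n$. For almost all data, the losses $L_n^{\theta_i}(P)$ then converge, and the predictive densities converge $\mu$-almost everywhere. The divergence $\KL(p\|g)$ is the integral of $p\log(p/g)-p+g$, which is nonnegative and lower semicontinuous in $g$. Fatou's lemma, applied to this integral and then to the expectation over the data, gives the remaining constraints.
\end{proof}

\subsection{Source-dependent bounds}
We use the Knaster--Kuratowski--Mazurkiewicz (KKM) lemma \cite{KKM}. It states that closed subsets $K_1,\ldots,K_N$ of the probability simplex on $\{1,\ldots,N\}$ have a common point, provided that every $\pi$ in the simplex lies in some $K_j$ with $\pi_j>0$. The passage to infinitely many sets follows Fan \cite{Fan}.

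\begin{theorem}\label{th:bar}
Let $\cM$ be compact in total variation. For each sample size $m\in\{1,2,4,\ldots\}$, let $(q_m,\Delta_m)$ be a density estimator with an error bar, and let $(\hat\theta_{i,m},\Delta_{i,m})$ be an estimator with an error bar for $\theta_i$. There is a prior on $\cM$ such that, for all $P\in\cM$, all such $m$ and all $i$,
\begin{align}
\E_P\max_{n\in I_m}L_n^{\log}(P)&\le C\Big(\E_P\KL(p\|q_m)+\E_P\Delta_m+\frac1m\Big),\label{eq:g1}\\
\E_P\max_{n\in I_m}L_n^{\theta_i}(P)&\le C\,i\,\E_P\Delta_{i,m},\label{eq:g2}\\
\E_P\log_+\frac1{f_{2m}(Z^{2m})}&\le C\log(2m).\label{eq:g3}
\end{align}
\end{theorem}
\begin{proof}
Let $K_P$ be the set of priors that satisfy \eqref{eq:g1}--\eqref{eq:g3} at $P$. It is closed by Lemma~\ref{lm:closed}. We claim that, for a large enough universal $C$, every finitely supported prior lies in $K_P$ for some $P$ in its support.

Fix such a prior. For $m=2^k$, let $v_k$ and $v_{i,k}$ be the statistics given by Lemmas~\ref{lm:log} and~\ref{lm:metric}. Define also
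\[
s_0=\log_+\frac1{f_2(Z^2)},\qquad
s_k=\log_+\frac{f_{2^k}(Z^{2^k})}{f_{2^{k+1}}(Z^{2^{k+1}})}\quad(k\ge1).
\]
Each fraction is the reciprocal of a conditional density given $\cF_k$, taken with respect to a probability measure. Hence $\PP[s_k>t|\cF_k]\le e^{-t}$, and $\E[s_k^8|\cF_k]\le8!$. By Minkowski's inequality, for a small universal $c>0$ the statistics
\[
u_k=c\Big(s_k^2+v_k^2+\sum_i\frac{v_{i,k}^2}{i(i+1)}\Big)
\]
satisfy the hypothesis of Lemma~\ref{lm:select}. That lemma gives one $P$ in the support with
\[
\E_Ps_k^2\le C,\qquad\E_Pv_k^2\le C,\qquad\E_Pv_{i,k}^2\le Ci^2
\]
for all $k$ and $i$. Lemmas~\ref{lm:log} and~\ref{lm:metric} give \eqref{eq:g1} and \eqref{eq:g2} at this $P$. Inequality \eqref{eq:g3} follows from $\log_+(1/f_{2^{k+1}})\le s_0+\cdots+s_k$. This proves the claim.

Now take any $P_1,\ldots,P_N\in\cM$. By the claim, the KKM lemma applies to the simplex of priors on these points, so $K_{P_1}\cap\cdots\cap K_{P_N}\ne\emptyset$. The space of priors is compact, and hence $\bigcap_{P\in\cM}K_P\ne\emptyset$.
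\end{proof}

\subsection{Minimax bounds}

\begin{proof}[Proof of Theorem~\ref{th:main}]
If $R_0^{\log}<\infty$, choose $\mu$ so that $\sup_P\KL(P\|\mu)\le R_0^{\log}+1$. Such a measure dominates $\cM$.

For each dyadic $m$, choose $q_m$ with worst-case KL risk at most $R_m^{\log}+1/m$. The constant $\min\{2,R_m^{\log}+1/m\}$ is an error bar for it. The risks $R_m^{\theta_i}$ are finite, because $\theta_i(\cM)$ is compact. For each $\varepsilon>0$, there is therefore an estimator of $\theta_i$ with the constant error bar $R_m^{\theta_i}+\varepsilon$. By Theorem~\ref{th:bar}, some prior satisfies \eqref{eq:g3} and
\begin{equation}\label{eq:window}
\E_P\max_{n\in I_m}L_n^{\log}(P)\le C\Big(R_m^{\log}+\frac1m\Big),\qquad
\E_P\max_{n\in I_m}L_n^{\theta_i}(P)\le Ci(R_m^{\theta_i}+\varepsilon)
\end{equation}
for all $P$, $m$ and $i$. The sets of such priors are compact by Lemma~\ref{lm:closed} and decrease as $\varepsilon\downarrow0$. Some prior therefore satisfies these bounds with $\varepsilon=0$.

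For $n\ge24$, take the dyadic $m$ with $24m\le n<48m$. Then \eqref{eq:mainlog} and \eqref{eq:mainmet} follow from \eqref{eq:window} and the monotonicity of the minimax risks.

For $n<24$, the loss $L_n^{\theta_i}(P)$ is almost surely at most the squared diameter of $\theta_i(\cM)$, which is at most $4R_0^{\theta_i}$. The bound \eqref{eq:mainlog} is trivial if $R_0^{\log}=\infty$. Otherwise, the chain rule and \eqref{eq:g3} give
\[
\sum_{n=0}^{31}\E_PL_n^{\log}(P)=\E_P\log\frac{p^{\otimes32}(Z^{32})}{f_{32}(Z^{32})}\le32(R_0^{\log}+1)+C,
\]
which covers the remaining values of $n$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Density estimation}
For the log loss, the compactness assumption follows from learnability.

\begin{corollary}\label{co:learn}
Let $\cM_0$ be any model with $R_0^{\log}<\infty$ and $R_n^{\log}\to0$. Some prior on the total variation closure of $\cM_0$ satisfies \eqref{eq:mainlog} for all $P\in\cM_0$ and all $n$, with the minimax risks of $\cM_0$ on the right side.
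\end{corollary}
\begin{proof}
The model is dominated because $R_0^{\log}<\infty$. The risk of a fixed estimator is lower semicontinuous in $P$ by Fatou's lemma, so the closure has the same minimax risks. It suffices to show that $\cM_0$ is totally bounded.

Suppose instead that it contains infinitely many points at pairwise Hellinger distance at least $\varepsilon>0$. Let $W$ be uniform on $N$ of them. Haussler and Opper \cite{HO} proved that, for any prior,
\[
I(W;Z^n)\ge-\E\log\int e^{-nh^2(p_W,p)/2}\,\Pi(\rd P).
\]
On the other hand, $I(W;Z_{j+1}|Z^j)$ is the smallest prior-averaged KL risk with $j$ observations (see \cite{XR}), so it is at most $R_j^{\log}$. The chain rule gives
\[
-\log\big(1/N+e^{-n\varepsilon^2/2}\big)\le I(W;Z^n)\le\sum_{j<n}R_j^{\log}.
\]
Letting $N\to\infty$ yields $\frac1n\sum_{j<n}R_j^{\log}\ge\varepsilon^2/2$ for all $n\ge1$. This contradicts $R_n^{\log}\to0$.
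\end{proof}

For instance, suppose that for each $\varepsilon>0$ there are $N(\varepsilon)<\infty$ densities $g_j$ such that $\min_j\KL(p\|g_j)\le\varepsilon^2$ for all $P\in\cM_0$. The averaged estimator of Yang and Barron \cite{YB} shows that $R_n^{\log}\le\varepsilon^2+\log N(\varepsilon)/(n+1)$. By Corollary~\ref{co:learn}, the ordinary posterior predictive density of one fixed prior satisfies
\[
\sup_{P\in\cM_0}\E_P\KL(p\|\hat p_n)\le C\inf_{\varepsilon>0}\Big\{\varepsilon^2+\frac{1+\log N(\varepsilon)}{n+1}\Big\}\qquad\text{for all }n.
\]
Where this entropy bound is loose, as in regular parametric models, \eqref{eq:mainlog} still gives the minimax rate.

\subsection{Regression}
Fix an input distribution $P_X$ and a compact set $\mathcal G\subset L^2(P_X)$. Let $Y=g(X)+V$, where $g\in\mathcal G$ and $V\sim\mathcal N(0,\sigma^2)$ is independent of $X$, with $\sigma>0$ fixed. The map from $g$ to the law of $(X,Y)$ is continuous and injective on a compact set. The model is therefore compact, and $g$ is a parameter. By Theorem~\ref{th:main} and Jensen's inequality, there is a prior on $\mathcal G$ whose posterior mean $\hat g_n$ satisfies
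\[
\sup_{g\in\mathcal G}\E_g\|\hat g_n-g\|^2_{L^2(P_X)}\le C\,R^{g}_{\lfloor n/48\rfloor}\qquad\text{for all }n.
\]
No convexity or smoothness of $\mathcal G$ is needed. The prior can also be chosen to satisfy \eqref{eq:mainmet} for any given sequence of continuous functionals of $g$, each with its own minimax risk.

\subsection{Realizable classification and the VC dimension}
Let $Y=g(X)$, where $g$ belongs to a class $\mathcal G$ of measurable $\{0,1\}$-valued functions. The Gibbs classifier is a sample from the posterior, and the Bayes classifier is the posterior majority vote.

\begin{corollary}\label{co:vc}
Let $\mathcal G$ have finite VC dimension $d\ge1$, and fix $P_X$. There is a prior on the closure of $\mathcal G$ in $L^2(P_X)$ under which the Gibbs and Bayes classifiers have expected error at most $Cd/(n+1)$, for every target $g\in\mathcal G$ and every $n$.
\end{corollary}
\begin{proof}
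The closure is compact, since VC classes are totally bounded in $L^2(P_X)$ \cite{Dudley}. Take $\rho$ to be the $L^2(P_X)$ distance. Then $\rho^2(g,g')=P_X[g\ne g']$, which is also the total variation distance between the two laws of $(X,Y)$.

The one-inclusion graph predictor has expected error at most $d/(n+1)$ \cite{HLW}. Apply it to a countable dense subclass. Its risk is continuous in the target, so $R_n^g\le d/(n+1)$ on the closure. The Gibbs error equals $L_n^g$, and \eqref{eq:mainmet} bounds its expectation. The majority vote errs at $x$ only if at least half of the posterior mass errs there, so its error is at most $2L_n^g$.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Tightness and scope}
No rule has worst-case risk below the minimax risk. Theorem~\ref{th:main} is therefore optimal up to its constant factors in risk and sample size and, for the log loss, the additive term of order $1/n$. The constants are large, and we have not optimized them. The proof gives no efficient way to compute the prior. The prior depends on the model and on the chosen parameters, and in the supervised examples it depends on $P_X$.

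\subsection{Adaptation and other losses}
Theorem~\ref{th:bar} adapts to improvements that an error bar can certify. It does not show that one prior can match an arbitrary adaptive estimator at every source and every sample size, since such an estimator may be unable to assess its own error. We also do not cover general decision losses, including the excess zero-one loss under unrestricted label noise. Lemma~\ref{lm:select} does not refer to a loss, so the main missing ingredient for such an extension is a counterpart of the moment bounds in Section~\ref{sec:max}.

\appendix
\section{Auxiliary lemmas}

\subsection{Proof of Lemma~\ref{lm:kl}}\label{app:kl}
Assume that $\KL(p\|q)<\infty$, and let $\varphi(a,b)=a\log(a/b)-a+b$. We prove that, almost everywhere,
\begin{equation}\label{eq:point}
\varphi(p,g)\le\varphi(p,q)+6(\sqrt p-\sqrt q)^2+9(\sqrt q-\sqrt g)^2+p\log_+\frac q{4g}.
\end{equation}
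Where $q=0$ we may take $p=0$, and the inequality reads $g\le9g$. Where $q>0$, put $g'=\max\{g,q/4\}$. Then
\[
\varphi(p,g)\le\varphi(p,g')+p\log_+\frac q{4g},\qquad|\sqrt q-\sqrt{g'}|\le|\sqrt q-\sqrt g|.
\]
Write $p=qy^2$ and $g'=qs^2$, with $y\ge0$ and $s\ge1/2$. Using $\log(1/s)\le(1-s)/s$,
\begin{align*}
\frac{\varphi(p,g')-\varphi(p,q)}q&=2y^2\log\frac1s+s^2-1\\
&\le2(y-1)^2\,\frac{1-s}s+4(y-1)\,\frac{1-s}s+(1-s)^2\,\frac{2+s}s\\
&\le2(y-1)^2+8|y-1||1-s|+5(1-s)^2\\
&\le6(y-1)^2+9(1-s)^2.
\end{align*}
This proves \eqref{eq:point}. Integrating and using $h^2(p,q)\le\KL(p\|q)$ gives the lemma.\qed

\subsection{Two moment inequalities}
Both inequalities below are standard. The first is the dual form of Doob's inequality \cite{BDG}. Here $\|\cdot\|_r$ is the $L^r$ norm on an arbitrary probability space.

\begin{lemma}\label{lm:mom}
(a) For a filtration $(\mathcal H_n)$, finitely many random variables $\zeta_n\ge0$, and $r>1$,
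\[
\Big\|\sum_n\E[\zeta_n|\mathcal H_n]\Big\|_r\le r\Big\|\sum_n\zeta_n\Big\|_r.
\]
(b) If $N$ is binomial with mean $\lambda$, then $\|N\|_r\le\lambda+r$ for every integer $r\ge1$.
\end{lemma}
\begin{proof}
(a) Let $V\ge0$ have $\|V\|_{r/(r-1)}=1$. H\"older's and Doob's inequalities give
\[
\E\Big[V\sum_n\E[\zeta_n|\mathcal H_n]\Big]=\E\sum_n\zeta_n\E[V|\mathcal H_n]
\le\Big\|\sum_n\zeta_n\Big\|_r\Big\|\max_n\E[V|\mathcal H_n]\Big\|_{r/(r-1)}\le r\Big\|\sum_n\zeta_n\Big\|_r.
\]
Take the supremum over $V$.

(b) The case $r=1$ is immediate. Let $N'$ be binomial with the same success probability and one fewer trial. By induction,
\[
\E N^r=\lambda\,\E(N'+1)^{r-1}\le\lambda(\|N\|_{r-1}+1)^{r-1}\le(\lambda+r)^r.\qedhere
\]
\end{proof}

\end{document}
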